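# The Critical Time-Scale Ratio of Linear-Span Descent-Ascent Dynamics under Delays in Two-Sided PŁ Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much time-scale separation is needed to solve smooth min-max problems that satisfy the two-sided Polyak-Łojasiewicz (PŁ) condition with condition number $\kappa$. We consider all linear-span methods, which move in the span of past, possibly delayed, descent-ascent directions formed with one fixed step-size ratio $r\ge1$. Known global guarantees for gradient descent-ascent take $r$ of order $\kappa^2$. We prove that the critical ratio is of order $\kappa$. For $r>2\kappa$, one such method converges exponentially on every instance and under every constant delay, at a rate that depends on the dimension. For $r\le c\kappa$, with $c$ an absolute constant, there is a function of four variables on which no such method makes progress. This threshold is set by the nonconvexity in the minimizing variable, and not by the coupling between the players. The order $\kappa^2$ is a second, computational threshold: for $r\le c\kappa^2$, every linear-span method needs exponentially many gradients in the dimension on some instance. The key step is a linking argument, which shows that above the first threshold no invariant affine subspace can keep the dynamics away from stationarity.**

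***Index Terms*—Descent-ascent methods, min-max optimization, time-scale separation, delays.**

## I. Introduction

This paper is about the problem
$$\min_{x\in\mathbb R^m}\max_{y\in\mathbb R^n}f(x,y),\tag{1}$$
where $f$ has $L$-Lipschitz partial gradients and satisfies the two-sided PŁ condition with constant $\mu$. Such a function need be neither convex in $x$ nor concave in $y$. Write $z=(x,y)$, $\kappa=L/\mu$ and $N=m+n$. Do and Doan [1] proved that the delayed dynamics
$$\dot x(t)=-\alpha\nabla_xf(z(t-\tau)),\qquad \dot y(t)=\beta\nabla_yf(z(t-\tau))\tag{2}$$
converge exponentially for suitable step sizes with ratio $r=\beta/\alpha=16\kappa^2$. Ratios of this order also appear in the guarantees without delay [2]–[4].

Old gradients can also be useful. Optimism, momentum, extragradient steps and delay compensation all combine past gradients in order to suppress cycling. It is therefore not clear whether the ratio $\kappa^2$ is required by problem (1) or only by the rule (2). We ask what ratio is needed when every linear combination of past descent-ascent directions is allowed. We call such rules linear-span methods.

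**Main contributions.** Let $\ell\le L$ be the weak convexity constant of $f$ in $x$. One can always take $\ell=L$. Below, $c>0$ is an absolute constant.

1. If $r>2\ell/\mu$, a linear-span method converges exponentially to a saddle point of every instance, under every constant delay, at a dimension-dependent rate (Theorem III.3). When $f$ is convex in $x$, every ratio works. If inner maximizers are unique, the implicit (proximal point) update converges at a dimension-free rate for the same ratios, with suitable step sizes (Proposition III.4).
2. If $1\le r\le c\ell/\mu$, there is one function on $\mathbb R^2\times\mathbb R^2$ on which no linear-span method improves on its starting point (Theorem III.5).
3. If $1\le r\le c\kappa^2$, every linear-span method needs exponentially many gradients in the dimension, even when $f$ is strongly convex in $x$ (Theorem III.8).

For $\ell=L$ this gives three regimes.

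| Ratio | Worst-case number of gradients needed to halve the error |
|---|---|
| $1\le r\le c\kappa$ | infinite, already for $m=n=2$ |
| $2\kappa<r\le c\kappa^2$ | finite, between $e^{\Omega(N)}$ and $e^{O(N^2)}$ (for $n=2m+1$ and fixed $L,\mu,r$) |
| $r=C\kappa^2$, $C$ a large constant | polynomial in $\kappa$ and independent of $N$ (known, see [4]) |

The method in Theorem III.3 is a search procedure and is not meant for practical use. Item 3 shows that no linear-span method in the middle regime is efficient on the whole class. We do not determine the exact constant in the first threshold or the exact exponent in the middle row.

### A. Related works

**Min-max optimization.** Yang, Kiyavash and He [2] proved exponential convergence of alternating gradient descent-ascent (GDA) under the two-sided PŁ condition, and Doan [3] treated the flow by singular perturbations. Li et al. [5] showed that $\kappa$ is the critical ratio for *local* convergence of GDA on strongly concave problems. Cho and Yun [4] asked about global convergence for ratios between $\kappa$ and $\kappa^2$. Ha [6] showed that GDA can fail at ratio $o(\kappa^2)$ under the one-sided PŁ condition. Mourrat [7] constructed periodic orbits of the GDA flow with $r=1$ under the two-sided condition.

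These negative results concern GDA itself. Rankawat et al. [8] point out that no exponential rate is known for extragradient methods under the two-sided PŁ condition alone. Our lower bounds cover extragradient methods and all other linear-span methods. They do not cover methods that treat the players differently in other ways, such as alternating updates, inner loops or one-sided smoothing [2], [8]–[10]. The cost of treating the players alike was studied for convex-concave quadratics in [11].

**Optimization under delays.** Delayed GDA and extragradient methods for convex-concave problems are analyzed in [12], and extra prediction is used against delayed feedback in [13]. For problem (1), the closest work is [1].

**Techniques.** The proximal regularization below is the one behind the saddle envelope of [14]. Lemma III.1 is a quantitative form of the sandwich theorem of Silva [15] and Schechter [16]. Lemma III.6 is a smooth version of the path construction of Hirsch, Papadimitriou and Vavasis [17], whose Euclidean form is due to Rubinstein [18]. Hiding random directions from an algorithm is standard; see, e.g., [19].

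## II. Linear-Span Descent-Ascent Dynamics

For $r>0$, let
$$G_r(z)=\big(-\nabla_xf(z),\ r\nabla_yf(z)\big).$$
A *linear-span method* with ratio $r$ and integer delay $\tau\ge0$ produces iterates
$$z_k\in z_0+\operatorname{span}\{G_r(z_j):0\le j\le k-1-\tau\}.\tag{3}$$
The coefficients are measurable functions of a random seed and of the values and gradients of $f$ at these points. In continuous time, with $\tau>0$ and $z(s)=z(0)$ for $s\le0$, the corresponding condition is
$$z(t)\in z(0)+\operatorname{span}\{G_r(z(s)):s\le t-\tau\}.\tag{4}$$
The dynamics (2) satisfy (4). Condition (3) covers simultaneous GDA and its extragradient, optimistic, momentum and anchored variants. Step sizes may be adaptive or negative, as long as their ratio is $r$. Exchanging the players replaces $r$ by $1/r$, so we state the lower bounds for $r\ge1$.

**Main ideas of technical analysis.** A linear-span method cannot leave an affine subspace through $z_0$ to which $G_r$ is everywhere tangent. The question is whether such a subspace can stay away from the solutions.

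Let $\Phi(x)=\sup_yf(x,y)$. We use the two Lyapunov functions of [1] with equal weights:
$$V_1=\Phi(x)-\inf\Phi,\qquad V_2=\Phi(x)-f(x,y),\qquad V=V_1+V_2 .$$
Thus $V=2\Phi-f$ up to a constant. For ratios of order $\kappa$, $V$ need not decrease along $G_r$. We therefore replace $f$ in $V$ by a proximal regularization, and look for an almost critical point of the result.

On an invariant subspace, $G_r$ is a gradient field with respect to an indefinite form, which may be degenerate. A linking argument handles the positive and negative directions of this form. Brouwer's theorem handles the null directions. The null directions are also the source of the exponential cost, because an essentially arbitrary fixed-point problem can be placed in them.

We work under the following assumptions.

**Assumption II.1.** *Each of $\nabla_xf$ and $\nabla_yf$ changes by at most $L\|x-x'\|+L\|y-y'\|$ between any two points $(x,y)$ and $(x',y')$.*

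**Assumption II.2.** *For some $\ell\in[0,L]$, the function $f(\cdot,y)+\frac\ell2\|\cdot\|^2$ is convex for every $y$.*

**Definition 1.** *The function $f$ satisfies the two-sided PŁ condition with constant $\mu\in(0,L]$ if, at every point,*
$$2\mu\big[f(x,y)-\inf_{x'}f(x',y)\big]\le\|\nabla_xf\|^2,\qquad 2\mu V_2(x,y)\le\|\nabla_yf\|^2.\tag{5}$$
*We write $\mathcal F(L,\ell,\mu)$ for the class of functions satisfying Assumptions II.1, II.2 and (5).*

Since $\inf\Phi\ge\inf_{x'}f(x',y)$, condition (5) implies that $\Phi$ is bounded below and that
$$V\le\big(\|\nabla_xf\|^2+2\|\nabla_yf\|^2\big)/(2\mu).\tag{6}$$
It also implies that stationary points are saddle points. The function $\Phi+\frac\ell2\|\cdot\|^2$ is convex, being a supremum of convex functions. We need one more known result.

**Lemma II.1** ([20], [21, Theorem 2], [22, Lemma A.5])**.** *For $f\in\mathcal F(L,\ell,\mu)$, the set $\mathcal Y^\star(x)=\arg\max_yf(x,y)$ is nonempty, and $V_2(x,y)\ge\frac\mu2\operatorname{dist}(y,\mathcal Y^\star(x))^2$. The function $\Phi$ has a Lipschitz gradient, with a constant depending only on $L$ and $\mu$.*

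## III. Main results

### A. Convergence above the linear threshold

We start with a topological lemma.

**Lemma III.1.** *Let $S$ have a Lipschitz gradient on a finite-dimensional orthogonal sum $X\oplus Y$. Let $a,\varepsilon>0$ and $t=3a/\varepsilon$. Suppose that, within the ball of radius $2t$ about the origin, $S\ge-a$ on $X$ and $S\le a$ on $Y$. Then this ball contains a point with $S\le a$ and $\|\nabla S\|<\varepsilon$.*

*Proof.* Let $\Psi$ be the time-$t$ map of the flow of $-\nabla S/\max\{\|\nabla S\|,\varepsilon\}$, and let $\pi_Y$ be the projection onto $Y$. The flow has speed at most one. Hence $p\mapsto p-\pi_Y\Psi(p)$ maps the ball of radius $t$ in $Y$ into itself. By Brouwer's theorem, some $p$ in this ball has $\Psi(p)\in X$.

The trajectory of $p$ stays in the ball of radius $2t$. Along it, $S$ is nonincreasing and drops by at most $2a$. If $\|\nabla S\|\ge\varepsilon$ held throughout, $S$ would drop by at least $3a$. □

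Now fix $L,\ell,\mu,r$ with $r>2\ell/\mu$. Until the end of the proof of Theorem III.3, the constants in $O(\cdot)$ depend only on these four numbers.

Replace $f$ by $f(x,\sqrt r\,y)$. This turns methods with ratio $r$ into methods with ratio one, whose field is $G=(-\nabla_xf,\nabla_yf)$. It changes norms by bounded factors and leaves $\Phi$ and $\ell$ unchanged. The PŁ constant in $y$ becomes
$$\nu=r\mu>2\ell .$$
The next lemma is the main step. It says that an almost invariant subspace contains an almost stationary point.

**Lemma III.2.** *Let $K$ exceed a constant depending only on $L,\ell,\mu,r$, and put $R=K^{N+2}$ and $\delta=K^{-2N-2}$. Suppose that $\|G(0)\|\le1$, and that a linear subspace $T$ satisfies*
$$\operatorname{dist}(G(z),T)\le\delta\quad\text{for all }z\in T\text{ with }\|z\|\le R .$$
*Then $\|G(z)\|=O(1/K)$ for some $z\in T$ with $\|z\|\le R$.*

*Proof.* Add a constant to $f$ so that $\inf\Phi=0$. By (6), $\Phi(0)$ and $f(0)$ are $O(1)$. Put $\lambda=(2\ell+\nu)/2$, so that $2\ell<\lambda<\nu$.

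*Step 1: splitting $T$.* Let $\pi$ be the orthogonal projection onto $T$, and let $f_T$ be the restriction of $f$ to $T$. For $v=(\xi,\eta)$ and $v'=(\xi',\eta')$ in $T$, define symmetric operators $B$ and $P=(I+B)/2$ on $T$ by
$$\langle Bv,v'\rangle=\langle\xi,\xi'\rangle-\langle\eta,\eta'\rangle,\qquad\langle Pv,v'\rangle=\langle\xi,\xi'\rangle .$$
The spectrum of $B$ lies in $[-1,1]$. The hypothesis gives
$$\|\nabla f_T(z)+B\pi G(z)\|\le\delta\qquad(z\in T,\ \|z\|\le R).\tag{7}$$

One of the $N+1$ intervals $[K^{-j-1},K^{-j})$, $0\le j\le N$, contains no absolute value of an eigenvalue of $B$. Call it $[\varepsilon,K\varepsilon)$. Then $\delta\le\varepsilon^2$ and $1/\varepsilon\le R/K$. Write $T=T_+\oplus T_-\oplus T_0$ for the eigenvalues that are at least $K\varepsilon$, at most $-K\varepsilon$, and in $(-\varepsilon,\varepsilon)$, respectively.

For $w=(w_x,w_y)\in T$ and $v=(\xi,\eta)\in T$, put $z=w+v$ and
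$$g_w(v)=f(z)+\tfrac\lambda2\langle Bv,v\rangle,\qquad u_w(v)=\lambda v-\pi G(z).$$
When $\|z\|\le R$, (7) gives $\|\nabla g_w-Bu_w\|\le\delta$. Assumption II.2 gives
$$\Phi(w_x)\ge f(w_x,y)\ge f(z)-\langle\nabla_xf(z),\xi\rangle-\tfrac\ell2\|\xi\|^2.\tag{8}$$
Also, $\langle u_w(v),Pv\rangle\ge\lambda\|\xi\|^2+\langle\nabla_xf(z),\xi\rangle-\delta\|v\|$. Combining this with (8) and $\ell<\lambda/2$, we obtain
$$\langle u_w(v),Pv\rangle+\delta\|v\|\ge g_w(v)-\Phi(w_x)+\tfrac\lambda4\|v\|^2.\tag{9}$$

*Step 2: bounds on $T_-$ and $T_+$.* On $T_+\oplus T_-$, let $\Lambda=B^{-1}P$. Its norm is at most $1/(K\varepsilon)$. Its eigenvalues are at least $1$ on $T_+$ and at most $0$ on $T_-$. Put
$$v(t)=e^{t\Lambda}v,\qquad\varphi(t)=g_w(v(t))-\Phi(w_x)-1 .$$
We have $B\Lambda=P$ and $\delta\|\Lambda\|\le1/K$. So for large $K$, and as long as $\|w\|+\|v(t)\|\le R$, (9) yields
$$\dot\varphi\ge\varphi+1+\tfrac\lambda4\|v(t)\|^2-\tfrac2K\|v(t)\|\ge\varphi+\tfrac\lambda8\|v(t)\|^2 .$$

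If $v\in T_-$, then $\|v(t)\|\le\|v\|$ for $t\ge0$, so $\varphi$ is bounded. Since $\varphi(t)\ge e^t\varphi(0)$, this forces $\varphi(0)\le0$.

If $w=0$ and $v\in T_+$ is a unit vector, then $\varphi(0)=O(1)$ and $\|v(t)\|\ge e^t$. Hence
$$\varphi(t)\ge e^t\big[\varphi(0)+\tfrac\lambda8(e^t-1)\big]\ge-O(1).$$
These curves cover the part of $T_+$ outside the unit ball, and $g_0=O(1)$ inside that ball. We conclude that, for $\|w\|+\|v\|\le R$,
$$g_w\le\Phi(w_x)+1\ \text{ on }T_-,\qquad g_0\ge-O(1)\ \text{ on }T_+ .\tag{10}$$

*Step 3: an almost critical point.* On $T\times(T_+\oplus T_-)$, consider
$$S(w,v)=2\Phi(w_x)-g_w(v).$$
In the region of (10), we have $S\ge-1$ on $X=T\times T_-$ and $S\le O(1)$ on $Y=\{0\}\times T_+$. Lemma III.1 applies with $a=O(1)$, because its radius $O(1/\varepsilon)$ is $O(R/K)$. It gives a point $(w,v)$ of norm $O(R/K)$ with $S\le a$ and $\|\nabla S\|<\varepsilon$.

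Write $u_w=u_\pm+u_0$ for the components in $T_+\oplus T_-$ and $T_0$. With $z=w+v$, the two parts of $\nabla S$ give
$$\|2\pi(\nabla\Phi(w_x),0)-\nabla f_T(z)\|\le\varepsilon,\qquad\|u_\pm(v)\|\le\frac{\varepsilon+\delta}{K\varepsilon}\le\frac2K.\tag{11}$$
Moreover, $g_w(v)-\Phi(w_x)=\Phi(w_x)-S\ge\Phi(w_x)-a$. By (9) and (11), both $\|v\|$ and $\Phi(w_x)$ are $O(1)$. Since $\Phi$ is nonnegative with a Lipschitz gradient, $\nabla\Phi(w_x)=O(1)$. Then (11) gives $\nabla f_T(z)=O(1)$.

*Step 4: the almost null directions.* Let $1\le\rho\le1/\varepsilon$, and let $s\in T_0$ with $\|s\|\le\rho$. The constants in this step do not depend on $\rho$. For $z'\in T$ within distance one of $z$, (7) gives
$$\Delta(z'):=f(z'+s)-f(z')=-\int_0^1\langle Bs,G(z'+\theta s)\rangle\,d\theta+O(\delta\rho).$$
Since $\|Bs\|\le\varepsilon\rho$, the integral is $O(\varepsilon\rho)$-Lipschitz in $z'$. The function $\Delta$ on $T$ has an $O(1)$-Lipschitz gradient. Compare its values at $z$ and at distance $\varepsilon$ from $z$ in the direction of that gradient. This gives $\varepsilon\|\nabla\Delta(z)\|=O(\varepsilon^2\rho+\delta\rho+\varepsilon^2)$, and therefore
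$$\|\nabla f_T(z+s)-\nabla f_T(z)\|=O(\varepsilon\rho).\tag{12}$$

By (7), (11) and (12),
$$\|u_\pm(v+s)\|=O(\rho/K),\qquad g_w(v+s)\ge g_w(v)-O(\rho+\varepsilon\rho^2).$$
Applying (9) at $v+s$ with $\|s\|=\rho$, we get
$$\langle Pu_0(v+s),s\rangle\ge\tfrac\lambda4\rho^2-O(\rho+\rho^2/K).$$
Fix $\rho=O(1)$ large enough that the right side is positive for all large $K$. By Brouwer's theorem, $Pu_0(v+s)=0$ for some $s\in T_0$ with $\|s\|\le\rho$. (If $T_0=\{0\}$, take $s=0$.) Since $P$ is invertible on $T_0$, we have $u_0(v+s)=0$.

Rename $v+s$ as $v=(\xi,\eta)$, and put $z=w+v=(x,y)$. Then $\|z\|\le R$, and (11) and (12) give
$$G(z)=\lambda v+O(1/K),\qquad2\langle\nabla\Phi(w_x),\xi\rangle=\langle\nabla f(z),v\rangle+O(\|v\|/K).\tag{13}$$

*Step 5: conclusion.* From (13),
$$\langle\nabla\Phi(w_x)-\nabla_xf(z),\xi\rangle=\tfrac12\langle G(z),v\rangle+O(\|v\|/K)=\tfrac\lambda2\|v\|^2+O(\|v\|/K).$$
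Weak convexity of $\Phi$ gives $\Phi(x)\ge\Phi(w_x)+\langle\nabla\Phi(w_x),\xi\rangle-\frac\ell2\|\xi\|^2$. Add (8) to this, and use the PŁ condition in $y$:
$$\tfrac\lambda2\|v\|^2-\ell\|\xi\|^2-O(\|v\|/K)\le\Phi(x)-f(z)\le\frac{\|\lambda\eta+O(1/K)\|^2}{2\nu}.$$
Rearranging gives
$$\Big(\frac\lambda2-\ell\Big)\|\xi\|^2+\frac\lambda2\Big(1-\frac\lambda\nu\Big)\|\eta\|^2=O\Big(\frac{\|v\|}K+\frac1{K^2}\Big).$$
Both coefficients are positive because $2\ell<\lambda<\nu$. Hence $\|v\|=O(1/K)$, and (13) finishes the proof. □

Letting $K\to\infty$ shows that $\inf\|\nabla f\|=0$ on every affine subspace to which $G_r$ is everywhere tangent. The quantitative form gives our main result.

**Theorem III.3.** *Let $r>2\ell/\mu$. There is a constant $C$, depending only on $L,\ell,\mu,r$, with the following property. For all $m,n$ and every delay $\tau\ge0$, there is a deterministic linear-span method with ratio $r$ whose iterates converge to a saddle point for every $f\in\mathcal F(L,\ell,\mu)$ and every $z_0$. They satisfy*
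$$\|\nabla f(z_k)\|\le e^{CN}\,2^{-k/(Q+\tau)}\,\|\nabla f(z_0)\|,\qquad Q=e^{CN^2}.\tag{14}$$

**Remark III.1.** *The condition on $r$ does not involve the Lipschitz constant of the coupling between $x$ and $y$. For $\ell=L$ it reads $r>2\kappa$. By (6), $V(z_k)$ also decays exponentially. In the continuous-time model (4), each round below can be traversed in time $\tau$ and followed by a wait of length $\tau$. The decay factor in (14) then becomes $2^{-t/(2\tau)}$, at the cost of a very large speed.*

*Proof.* Fix $K$ so large that $\delta\le1/4$ and the bound in Lemma III.2 is at most $1/4$. Let $L'=O(1)$ be a Lipschitz constant of $G$. The method stores a base point $\bar z$ and the span $T$ of the directions received so far. It starts from $\bar z=z_0$ and waits for $G(z_0)$.

In each round, it takes a $(\delta/L')$-net $\mathcal N$ of the ball of radius $R$ in $T$, with $0\in\mathcal N$ and
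$$|\mathcal N|\le(1+2RL'/\delta)^N=e^{O(N^2)}.$$
It visits the points of $\bar z+\|G(\bar z)\|\mathcal N$ and then stays at $\bar z$ for $\tau$ steps. It adds the new directions to $T$ and moves $\bar z$ to the visited point with the smallest $\|G\|$. All iterates satisfy (3).

Each round either enlarges $T$ or halves $\gamma=\|G(\bar z)\|$. To see this, assume $\gamma>0$ and consider $\gamma^{-2}f(\bar z+\gamma z)$. This function has the same constants as $f$ and has a unit gradient at the origin. If $T$ is not enlarged, its field lies in $T$ at every point of $\mathcal N$, and hence within $\delta$ of $T$ on the whole ball. Lemma III.2 gives a point where this field has norm at most $1/4$. At a neighboring point of $\mathcal N$ the norm is at most $1/2$.

The subspace $T$ is enlarged at most $N$ times. So $\|G(\bar z)\|\le2^{N-i}\|G(z_0)\|$ after $i$ rounds. The iterates of a round lie within $R\|G(\bar z)\|$ of $\bar z$, and $R=e^{O(N)}$. This proves (14). It also shows that the iterates form a Cauchy sequence. Their limit is stationary, and hence is a saddle point. □

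The same threshold appears in a familiar update, which uses the next gradient in place of an old one.

**Proposition III.4.** *Let $f\in\mathcal F(L,\ell,\mu)$, and suppose that every $\mathcal Y^\star(x)$ is a single point. Let $\alpha>0$, $\alpha\ell<1$ and $\beta\mu>2$. The equations*
$$x_{k+1}=x_k-\alpha\nabla_xf(z_{k+1}),\qquad y_{k+1}=y_k+\beta\nabla_yf(z_{k+1})$$
*have a solution, and every solution satisfies*
$$V(z_{k+1})\le V(z_k)/(1+\theta),\qquad\theta=\min\{\alpha\mu,\ \beta^2\mu^2/4-1\}.$$

Every ratio $r>2\ell/\mu$ can be obtained in this way. For example, $\alpha=1/(2L)$ and $\beta=3/\mu$ give $r=6\kappa$ and $\theta=1/(2\kappa)$.

*Proof.* The function $f(x,y)+\|x-x_k\|^2/(2\alpha)-\|y-y_k\|^2/(2\beta)$ is strongly convex in $x$. Its minimum over $x$ is differentiable in $y$, by Danskin's theorem, and is at most $\Phi(x_k)-\|y-y_k\|^2/(2\beta)$. A maximizer of this minimum gives a solution.

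For any solution, let $a=\|\nabla_xf(z_{k+1})\|$ and $b=\|\nabla_yf(z_{k+1})\|$. Assumption II.2 gives $f(x_k,y_{k+1})\ge f(z_{k+1})+\alpha a^2/2$. Therefore
$$V(z_k)-V(z_{k+1})\ge\tfrac\alpha2a^2+V_2(x_k,y_{k+1})+V_2(x_k,y_k)-2V_2(z_{k+1}).$$
By Lemma II.1 and uniqueness, the two middle terms sum to at least $\frac\mu4\|y_{k+1}-y_k\|^2=\frac\mu4\beta^2b^2$. By (5), $2V_2(z_{k+1})\le b^2/\mu$. So the right side is at least $\theta(a^2+2b^2)/(2\mu)$, and (6) applies. □

### B. Failure below the linear threshold

From now on, $c$, $C$ and the constants in $O(\cdot)$ are absolute unless a dependence is displayed. Let $\zeta$ be a smooth radial function with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. We use the same radial profile in every dimension.

Both lower bounds construct a function $F$ for ratio one and then set
$$f(x,y)=A\sqrt r\,F(x,y/\sqrt r),\qquad A>0.\tag{15}$$
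Under $y\mapsto y/\sqrt r$, methods with ratio $r$ for $f$ become methods with ratio one for $F$. The $xx$, $xy$ and $yy$ blocks of the Hessian are multiplied by $A\sqrt r$, $A$ and $A/\sqrt r$. The PŁ constants in $x$ and $y$ are multiplied by $A\sqrt r$ and $A/\sqrt r$.

**Theorem III.5.** *There is $c>0$ such that the following holds whenever $1\le r\le c\ell/\mu$. There are a function $f\in\mathcal F(L,\ell,\mu)$ on $\mathbb R^2\times\mathbb R^2$, with a unique saddle point $z^\star$, and a point $z_0\ne z^\star$, such that every point $z$ of every trajectory satisfying (3) or (4) from $z_0$ has*
$$\|z-z^\star\|\ge\|z_0-z^\star\|,\qquad\|\nabla f(z)\|\ge\|\nabla f(z_0)\|,\qquad V(z)\ge V(z_0).$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and write $e=x-y$ and $p=(x+y)/2$. Let $\theta$ be a smooth real function on $\mathbb C\setminus\{0\}$, homogeneous of degree zero, with $\theta(p)=-\arg p$ when $\operatorname{Im}p\ge0$. For a small $\rho\le1/10$, define
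$$F(x,y)=\langle e,v\rangle,\qquad v=p\exp\Big(i\,\theta(p)\,\zeta\big(e/(\rho|p|)\big)\Big),$$
with $v=0$ when $p=0$.

Outside the cone $\mathcal K=\{|e|\le2\rho|p|\}$, we have $F=(|x|^2-|y|^2)/2$. The function $F$ is homogeneous of degree two and smooth away from the origin, so its gradient is Lipschitz. It also satisfies $F(y,x)=-F(x,y)$. It therefore suffices to check the PŁ condition in $x$.

In $\mathcal K\setminus\{0\}$, with $\hat e=e/|e|$,
$$\nabla_eF=v+a\langle\hat e,iv\rangle\hat e .$$
Here the scalar $a$ vanishes near $e=0$ and is bounded independently of $\rho$. This map of $v$ is a shear, whose inverse is obtained by changing the sign of $a$. Hence $|\nabla_eF|\ge c|p|$. Also $|\nabla_pF|=O(|e|)=O(\rho|p|)$. For small $\rho$, the gradient $\nabla_xF=\nabla_eF+\frac12\nabla_pF$ thus has norm at least $c|p|/2$.

In $\mathcal K\setminus\{0\}$ we have $|F|\le2\rho|p|^2$ and $\big||y|-|p|\big|\le\rho|p|$, so $0<F+|y|^2/2\le|p|^2$. Outside $\mathcal K$, we have $F+|y|^2/2=|x|^2/2=|\nabla_xF|^2/2$. It follows that $\min_xF=-|y|^2/2$, attained only at $x=0$, and that the PŁ condition holds with an absolute constant. The unique saddle point is the origin.

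Consider the line $\{x=y=i+t:t\in\mathbb R\}$. On it, $v=|p|$ is real, so
$$(-\nabla_xF,\nabla_yF)=-\sqrt{1+t^2}\,(1,1),$$
which is tangent to the line. Start at $x=y=i$. By induction on the steps in (3), or on intervals of length $\tau$ in (4), the trajectory stays on the line. There the distance to the origin, the gradient norm and $V$ are all increasing functions of $|t|$.

Finally, apply (15) with $A=\ell/(C\sqrt r)$, where $C$ is a Lipschitz constant of $\nabla F$. All the Lipschitz constants of $f$ are then at most $\ell$. Its PŁ constants are at least $c\ell/r\ge\mu$. □

### C. The cost of convergence below the quadratic threshold

We first construct vector fields whose zeros are hard to find.

**Lemma III.6.** *There is an absolute constant $\delta_0\in(0,1)$ with the following property. To unit vectors $u_1,\dots,u_J\in\mathbb R^d$, with $J\ge4$ and $|\langle u_i,u_j\rangle|\le1/20$ for $i\ne j$, one can assign a smooth field $h_J(w)=w+b(w)$ such that:*

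*(i) $b$ vanishes for $\|w\|\ge3$, and $b$, $Db$ and $D^2b$ are $O(1)$ in operator norm;*

*(ii) if $1\le k\le J-3$ and $\langle w,u_i\rangle<1/4$ for all $i>k$, then $\|h_J(w)\|>2\delta_0$ and $h_J(w)=h_{k+3}(w)$, where $h_{k+3}$ is the field assigned to $u_1,\dots,u_{k+3}$.*

*Proof.* Take the polygon that equals $su_1$ for $s\le1$, equals $u_i$ at $s=i$, and is affine in between. Convolve it with a fixed smooth even probability density supported in $[-1/4,1/4]$. This gives a curve
$$\gamma(s)=\sum_ic_i(s)u_i,\qquad-1\le s\le J-1 .$$
It lies in the unit ball, has bounded derivatives of each order, and equals $su_1$ for $s\le3/4$.

At most three coefficients are nonzero at each $s$, and $\sum_iic_i(s)=s$. The sum $\sum_ic_i(s)$ is nondecreasing, is at least $1/2$ for $s\ge1/2$, and equals $1$ for $s\ge5/4$. For $s\ge1/2$, the coefficients are nonnegative, and $c_i(s)\ge1/2$ when $|s-i|\le1/2$ and $i\ge1$. The Gram matrix of any six of the $u_i$ is at least $\frac34I$. These facts give:

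- (a) $\|\gamma(s)-\gamma(s')\|\ge c\min\{1,|s-s'|\}$, and so $\|\gamma'\|\ge c$;
- (b) $\|\gamma(s)+t\gamma'(s)\|\ge c$ for $s\ge1/2$ and $t\ge0$;
- (c) $\langle\gamma(s),u_i\rangle>0.45$ when $i\ge1$ and $|s-i|\le1/2$.

For (a) with $s<s'\le s+3$, use $s'-s=\sum_i(i-i_0)(c_i(s')-c_i(s))$, with $i_0=0$ if $s<2$ and $i_0=\lfloor s\rfloor$ otherwise. For $s'>s+3$, use the coefficient whose index is nearest to $s'$. For (b), note that the coefficients sum to at least $1/2$.

Let $a\le1/25$ be a small absolute constant, and let $w$ be within $5a$ of the curve. By (a), the parameters of the curve points within $5a$ of $w$ lie in an interval of length $O(a)$. On that interval, $\|w-\gamma(s)\|^2$ has second derivative at least $c^2$. So $w$ has a unique nearest point $\gamma(s)$. Away from the endpoints, $w^\perp=w-\gamma(s)$ is orthogonal to $\gamma'(s)$. By the implicit function theorem, $s$ is then a smooth function of $w$ with bounded first and second derivatives.

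Fix smooth cutoffs as follows:

- $\psi_1$ equals $1$ on $[0,1]$ and $-1$ on $[2,3]$, is nonpositive on $[3,4]$, and vanishes beyond $4$;
- $\psi_2\ge0$ equals $1$ on $[0,2]$ and vanishes beyond $3$;
- $\omega(s)=\omega_0(s)\,\omega_0(J-\frac52-s)$, where $\omega_0$ rises from $0$ to $1$ on $[-\frac34,-\frac12]$.

Within $5a$ of the curve, define
$$b(w)=\omega(s)\Big[\tfrac3a\,\psi_2(\|w^\perp\|/a)\,w^\perp-\tfrac3c\,\psi_1(\|w^\perp\|/a)\,\gamma'(s)\Big],$$
and set $b=0$ elsewhere. Then (i) holds.

We claim that $\|h_J(w)\|\ge a$, unless $w$ is in the tube with $s>J-2$. Outside the tube, $\|h_J(w)\|=\|w\|\ge5a$, since $\gamma(0)=0$. Inside it, $\|w\|\le2$. For $-1/2\le s\le J-2$ we have $\omega=1$, and there are three cases.

- If $\|w^\perp\|\in[0,a]\cup[2a,3a]$, the component of $h_J$ along $\gamma'$ has size at least $3-2=1$.
- If $\|w^\perp\|\in[a,2a]$, the component along $w^\perp$ is at least $1$.
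- If $\|w^\perp\|\ge3a$, then $h_J=\gamma+t\gamma'+w^\perp$ with $t\ge0$. For $s\ge1/2$, its norm is at least $c-5a\ge a$ by (b). For $s\le1/2$, its component orthogonal to $u_1$ is $w^\perp$.

For $-1<s<-1/2$, either $\|w^\perp\|\ge a$ and the component orthogonal to $u_1$ has norm at least $a$, or the component along $u_1$ is at most $-1/2$. For $s=-1$, we have $\|h_J(w)\|=\|w\|\ge1-5a$. This proves the claim. Put $\delta_0=a/3$.

Under the hypothesis of (ii), property (c) shows that $w$ is farther than $5a$ from $\gamma(s)$ for every $s>k+1/2$. The curves and cutoffs for $J$ and for $k+3$ agree on $[-1,k+1]$. Both conclusions follow. □

We next embed such a field in a min-max problem. Let $x\in\mathbb R^d$ and $y=(w,q,t)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. Define the subspace
$$D=\{x=w,\ q=0,\ t=0\}.$$

**Lemma III.7.** *Let $h=h_J$ and $0<\varepsilon\le1$. There are an absolute constant $M$ and a smooth function $F$ such that:*

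*(i) $\frac\varepsilon2I\preceq\nabla^2_{xx}F\preceq2\varepsilon I$, $\nabla^2_{xy}F=O(1)$ and $\nabla^2_{yy}F=O(1/\varepsilon)$;*

*(ii) $F$ satisfies the PŁ condition in $y$ with an absolute constant, has unique inner maximizers, and has the unique saddle point $(0,(0,0,M))$;*

*(iii) $F=0$ on $D$, and at points of $D$ with $\|h(w)\|>2\delta_0$ we have $\nabla_xF=h(w)$ and $\nabla_yF=(-h(w),0,0)$.*

*Proof.* Write $e=x-w$ and $[w]=(1+\|w\|^2)^{1/2}$. We choose absolute constants in this order: a large $R\ge4$, a large $M\ge20R$, and a small $\rho$. Let $F=F_0+F_1+F_2$, where
$$F_0=\langle e,w+q\rangle+\tfrac\varepsilon2\|e\|^2-\|q\|^2+Mt-\tfrac12t^2,$$
$$F_1=\zeta(y/R)\,\zeta(\rho\varepsilon e)\,\langle e,b(w)\rangle,\qquad F_2=-Mt\chi,$$
$$\chi=\zeta\Big(\frac e{\rho[w]}\Big)\,\zeta\Big(\frac{(q,t)}{\rho^3\varepsilon[w]}\Big)\Big(1-\zeta\Big(\frac{h(w)}{\delta_0}\Big)\Big).$$
Statement (iii) follows by differentiation, since $\chi=1$ at the points in question.

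The $xx$, $xy$ and $yy$ blocks of $\nabla^2F_1$ are $O(\rho\varepsilon)$, $O(1)$ and $O(1/(\rho\varepsilon))$. The function $F_2$ is $O(M\rho^3\varepsilon[w])$. Each derivative in $x$ or $w$ multiplies this bound by $O(1/(\rho[w]))$, and each derivative in $(q,t)$ multiplies it by $O(1/(\rho^3\varepsilon[w]))$. So the three blocks of $\nabla^2F_2$ are $O(M\rho\varepsilon)$, $O(M/\rho)$ and $O(M/(\rho^3\varepsilon))$, and $\nabla_wF_2=O(M\rho^2)$. Since $\nabla^2_{xx}F_0=\varepsilon I$, statement (i) holds for small $\rho$.

For (ii), note that $-3I\preceq\nabla^2_{yy}F_0\preceq-\frac13I$. The gap $\Gamma=\max_yF_0-F_0$ therefore lies between $\frac16\|\nabla_yF_0\|^2$ and $\frac32\|\nabla_yF_0\|^2$. We claim that, everywhere,
$$|F-F_0|\le\Gamma/2,\qquad\|\nabla_yF_0\|=O(M)\,\|\nabla_yF\|.\tag{16}$$
This is clear outside the supports of $\chi$ and $F_1$.

On the support of $\chi$, the vectors $e$ and $(q,t)$ are $O(\rho[w])$, and $\|h(w)\|\ge c[w]$. Near such a point, $F_1=\langle e,b(w)\rangle$. Hence
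$$\nabla_wF=-h(w)+O(M\rho[w]),\qquad\nabla_wF_0=-w+O(\rho[w]),\qquad\partial_tF_0=M+O(\rho[w]).$$
For small $\rho$, this gives $\|\nabla_yF\|\ge c[w]/2$ and $[w]/2\le\|\nabla_yF_0\|=O(M[w])$. Since $|F-F_0|=O(M\rho[w])$, (16) follows.

On the rest of the support of $F_1$, we have $\|y\|\le2R$ and $\|\nabla_{(q,t)}F_1\|=O(\|e\|/R)\le\|e\|/2$. Also $\nabla_qF_0=e-2q$ and $\partial_tF_0=M-t$. So both $H=F$ and $H=F_0$ satisfy
$$2\|\nabla_qH\|+|\partial_tH|\ge\tfrac12\|e\|+M-10R\ge\tfrac12(M+\|e\|).$$
On the other hand, $\|\nabla_yF_0\|=O(M+\|e\|)$ and $|F_1|=O(\|e\|)$. This proves (16) for large $M$.

By (16), $F(x,\cdot)$ has the same maximum and the same unique maximizer as $F_0(x,\cdot)$. Its gap is at most $\frac32\Gamma=O(M^2)\|\nabla_yF\|^2$, which is the PŁ condition. Finally, $\max_yF_0(x,y)\ge(M^2+\varepsilon\|x\|^2)/2$, with equality at $x=0$, where the maximizer is $(0,0,M)$. This identifies the saddle point. □

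**Theorem III.8.** *There are absolute constants $c>0$ and $d_0$ such that the following holds for $1\le r\le c\kappa^2$, $d\ge d_0$, $m=d$ and $n=2d+1$. For every randomized linear-span method with ratio $r$ and $z_0=0$, there is $f\in\mathcal F(L,0,\mu)$, with a unique saddle point $z^\star\ne0$, such that with probability at least $1/2$,*
$$\|z_k-z^\star\|\ge\|z_0-z^\star\|\quad\text{and}\quad V(z_k)\ge V(z_0)\qquad\text{for all }k\le e^{d/2000}.$$
*This function is strongly convex in $x$ and has unique inner maximizers.*

**Remark III.2.** *Theorem III.3 and Proposition III.4 apply to these functions at every ratio. Below $c\kappa^2$, the dependence on the dimension in (14) is therefore unavoidable. The implicit step of Proposition III.4 cannot be computed cheaply by a linear-span method either.*

*Proof.* Take $F$ from Lemma III.7 with $\varepsilon=1/\sqrt r$, and define $f$ by (15) with $A=L/C$. For a large absolute $C$, Assumption II.1 holds. The function $f$ is $(A/2)$-strongly convex in $x$, and its PŁ constant in $y$ is at least $cL/\sqrt r$. So $f\in\mathcal F(L,0,\mu)$ when $r/\kappa^2$ is below an absolute constant.

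Every point of $D$ has $t=0$ and $F=0$, and the origin minimizes $\Phi$. Hence both asserted inequalities hold on $D$ and on its rescaled image. It remains to keep the iterates in $D$. We may assume $\tau=0$.

Let $k_0=\lfloor e^{d/2000}\rfloor$ and $J=3k_0+4$. Draw $u_1,\dots,u_J$ independently and uniformly from the unit sphere. Consider a simulated run in which query $j$ is answered by the formulas of Lemma III.7(iii), with the field $h_{3j+4}$. If that field is undefined, use the identity. This run stays in $D$. Its $j$-th point $w_j$ depends only on the seed and on $u_1,\dots,u_{3j+1}$.

For a fixed unit vector $v$, we have $\Pr(\langle v,u_i\rangle\ge\theta)\le e^{-d\theta^2/2}$. By a union bound, the following two statements hold with probability at least $1-2J^2e^{-d/800}$, which exceeds $1/2$ for large $d$:

- $|\langle u_i,u_j\rangle|\le1/20$ for all $i\ne j$;
- for each $j\le k_0$, either $\|w_j\|>3$, or $\langle w_j,u_i\rangle<1/4$ for all $i>3j+1$.

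On this event, Lemma III.6 gives $h_J(w_j)=h_{3j+4}(w_j)$ and $\|h_J(w_j)\|>2\delta_0$ for every $j\le k_0$. By Lemma III.7(iii) and induction, the simulated run is the true run on the function built from $h_J$. Averaging over $u_1,\dots,u_J$ gives one function for which the conclusion has probability at least $1/2$. □

## IV. Examples

We close with two cases that can be solved by hand.

First, apply the dynamics (2) to the function in Theorem III.5, with constant initial history. The trajectory has $x=y/\sqrt r=i+p$, where the real number $p$ obeys
$$\dot p(t)=-\alpha A\sqrt r\,\sqrt{1+p(t-\tau)^2}.$$
Hence $p(t)\to-\infty$ for every $\alpha>0$ and every $\tau\ge0$. Neither smaller steps nor the removal of the delay restores convergence.

Second, consider the constant $2$ in the condition $r>2\ell/\mu$. The proof of Lemma III.2 uses the PŁ condition in $x$ only to know that $\inf\Phi$ is finite and to bound $V(0)$. So for this range of $r$, the statement that $\inf\|\nabla f\|=0$ on every invariant affine subspace also holds under the PŁ condition in $y$ alone, provided that $\Phi$ is bounded below. Now take
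$$f(x,y)=-\tfrac\mu2\big(y-\sqrt r\,x-1\big)^2,$$
for which $\Phi=0$ and $\ell=r\mu$. On the line $y=\sqrt r\,x$, the field $G_r=\mu\sqrt r\,(1,\sqrt r)$ is constant, nonzero and tangent to the line. In this one-sided setting, the constant $2$ therefore cannot be replaced by any number smaller than $1$.
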